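# Gossip algorithms for exact nonconvex estimation and classification without tuning to the network

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how $N$ anonymous sensors can minimize the average of nonconvex local costs by pairwise gossip. Standard algorithms for this problem contain a gain that must be matched to the network. We show how to dispense with it. Suppose that the costs have bounded Lipschitz Hessians. Suppose also that a centralized procedure, built from finitely many averages and Lipschitz maps, comes close enough to a local minimizer whose curvature has a known positive lower bound. We convert this procedure into a time-invariant gossip algorithm with a fixed number of real registers. It converges to the exact minimizer for every $N$ and every sequence of exchanges whose recurring links connect the network. Under randomized gossip on graphs of bounded degree, its cumulative mean square error is, at every horizon, within a constant factor of that of plain averaging. For Gaussian sensors in $n$ classes, with unknown parameters in a known compact nondegenerate set, $2n^2+5n$ registers give the mixture maximum likelihood estimate with probability $1-O(1/N)$, however the classes are placed. We also treat global minimization on a ball. Finally, we prove that no smooth time-invariant algorithm using one gradient per node and iteration converges linearly on all rings.

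## I. INTRODUCTION

Gossip averaging owes much of its appeal to the fact that it needs no design. Two nodes that meet replace their values by the mean. Every node then approaches the global average, as long as the links that keep being used connect the network. The nodes need no identifiers, no clock and no information on the topology. This paper asks whether nonconvex estimation problems can be solved on the same terms.

The question comes from the work of Chiuso, Fagnani, Schenato and Zampieri [1], in which sensor $i$ observes

$$y_i=\theta+T_i+\xi_i. \tag{1}$$

Here $\theta$ is a common parameter, $T_i$ is an offset from a finite alphabet and $\xi_i$ is Gaussian noise. For two known offsets they give an approximate maximum likelihood (ML) algorithm based on ranking. Unknown offsets and expectation-maximization (EM) lead them to alternating iterations $X\leftarrow G(N^{-1}\sum_iH_i(X))$, which they distribute as

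$$M^{k+1}=P_k[M^k+Y^k-Y^{k-1}],\qquad Y_i^{k+1}=\lambda Y_i^k+(1-\lambda)H_i(G(M_i^{k+1})). \tag{2}$$

The operator $P_k$ is a consensus step and $\lambda$ is a damping parameter. No convergence result is given for (2). Multiple classes, robust treatment of unknown offsets and the distributed implementation of alternating algorithms are all left open in [1].

The difficulty is that the problem may be well behaved only on average. A region of the network whose own cost is concave amplifies errors before the other nodes can correct them. The usual remedy is to make the computation slow relative to communication. Fagnani, Fosson and Ravazzi [3] use a vanishing gain for a related mixture model. Carnevale, Mimmo and Notarstefano [4] prove a general theorem for gains below a threshold that depends on the consensus dynamics. Gradient tracking with nonconvex local costs uses vanishing steps, steps tied to the spectral gap, or a network-dependent number of inner consensus rounds [5]–[7]. In continuous time the gain can also be adapted online [10].

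Network-independent steps [8] and convergence under arbitrary gossip sequences [9] are known when every local cost is convex. Averaging polynomial approximations of the costs [11] needs no convexity, but its accuracy is limited by the message length. To our knowledge, no earlier algorithm for nonconvex local costs is exact, has a fixed number of registers and converges under every connected gossip sequence.

We construct such an algorithm for smooth costs and nondegenerate minimizers. The idea is to enlarge the fixed point equation until the only feedback left in it acts through a third-order Taylor remainder. That feedback is weak at every single node, so it needs no damping.

Several ingredients are borrowed. Tracking an average through increments appears in [1] and [13], and such trackers are cascaded in [13] and [4]. Averaging Hessians is the idea of Newton–Raphson consensus [12], whose nonlocal analysis requires convex costs and a small gain. The potential used for our feedback stage is of the type introduced in [9].

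Section II states the assumptions. Section III presents the algorithm and the main theorem, and Section IV bounds its speed. Section V returns to model (1), and Section VI deals with global minimization. Section VII shows that no fixed tuning of (2), or of a much larger class of algorithms, works on all networks. The proofs are collected in the Appendix.

## II. THE MODEL

### A. Costs and communication

Node $i$ knows a cost $f_i:\mathbb R^r\to\mathbb R$, and we put $f:=N^{-1}\sum_if_i$.

*Assumption 1:* Each $f_i$ is of class $C^2$, $\|\nabla^2f_i\|\le\ell$, and $\nabla^2f_i$ is $\ell$-Lipschitz.

At each time $k=0,1,\dots$ one pair of nodes $\{i,j\}$ communicates. We call this sequence of pairs a *schedule*. It is *connected* if the pairs that occur infinitely often form a connected graph on all the nodes. No bound is placed on the time between two uses of a link. With $\mathbf e_i$ the coordinate vectors, let

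$$B_k:=\tfrac12(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top,\qquad P_k:=I-B_k .$$

Both matrices are orthogonal projections, and *plain gossip* is the iteration $z^{k+1}=P_kz^k$. Matrices of size $N$ act on the node index of stacked vectors, and $\|z\|^2=\sum_i|z_i|^2$.

### B. The centralized procedure

Fix a curvature bound $\kappa\in(0,\ell]$ and a number $\delta\in(0,1/8]$, and put

$$\rho:=\frac{\delta\kappa}{36\,\ell}.$$

We are given a centralized procedure that computes $S$ successive vector averages and returns a point:

$$m_s^*=\frac1N\sum_iH_{i,s}(m_1^*,\dots,m_{s-1}^*),\quad s=1,\dots,S,\qquad a^*=G(m_1^*,\dots,m_S^*). \tag{3}$$

Node $i$ knows its maps $H_{i,s}$, all nodes know $G$, and all these maps are $\ell_0$-Lipschitz. The case $S=0$, in which $a^*$ is a constant, is allowed.

*Assumption 2:* There is a point $\hat x$ with $\nabla f(\hat x)=0$, $\nabla^2f(\hat x)\succeq\kappa I$ and $|a^*-\hat x|\le\rho/2$.

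*Remark 1:* Neither assumption involves the network or the placement of the costs on it. Suppose that an alternating algorithm with Lipschitz maps converges to a local minimizer of $f$ with Hessian at least $\kappa I$. Then its first $S$ iterations satisfy Assumption 2, where $S$ is the number needed to reach the fixed accuracy $\rho/2$.

Unless stated otherwise, $C$ denotes constants that depend only on $\ell,\ell_0,\kappa,\delta,r$ and $S$.

## III. A DECENTRALIZED ESTIMATOR

### A. An enlarged fixed point equation

For a symmetric matrix $Q$, let $[Q]$ be obtained by clipping its eigenvalues to $[\kappa/2,\ell]$. This map is a projection onto a convex set, so it is 1-Lipschitz in the Frobenius norm.

Fix a $C^2$ function $\omega:\mathbb R^r\to[0,1]$, equal to one for $|h|\le1/2$ and to zero for $|h|\ge1$, with $|\nabla\omega|\le4$ and $\|\nabla^2\omega\|\le24$. Quintic interpolation in $|h|$ gives such a function. The truncated Taylor remainder of $f_i$ is

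$$R_i(a,h):=\omega(h/\rho)\Big(f_i(a+h)-f_i(a)-\nabla f_i(a)^\top h-\tfrac12h^\top\nabla^2f_i(a)h\Big).$$

We work with vectors $M=(m_1,\dots,m_S,Q,v)$ made of $S+2$ blocks, where $Q$ is a symmetric $r\times r$ matrix and $v\in\mathbb R^r$. Writing $a=G(m_1,\dots,m_S)$, define the local map $Y_i(M)$ block by block:

$$\begin{aligned}
Y_i^{m_s}(M)&:=H_{i,s}(m_1,\dots,m_{s-1}),\\
Y_i^{Q}(M)&:=\nabla^2f_i(a),\\
Y_i^{v}(M)&:=-\nabla f_i(a)-\nabla_hR_i(a,[Q]^{-1}v).
\end{aligned} \tag{4}$$

The estimate associated with $M$ is

$$x(M):=a+[Q]^{-1}v .$$

Every block of (4) except the last depends only on earlier blocks. The last one depends on $v$ through a contraction of ratio $\delta/2$.

*Lemma 2:* Under Assumption 1, let $Y$ be one of the maps $Y_i$ or an average of such maps. For every $u$, the equation $M=u+Y(M)$ has a unique solution, which is a $C$-Lipschitz function of $u$. Let $M^*$ be the solution of $M=N^{-1}\sum_iY_i(M)$. If Assumption 2 also holds, then

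$$x(M^*)=\hat x,\qquad |x(M)-\hat x|\le C|M-M^*|\quad\text{for all }M. \tag{5}$$

### B. The gossip algorithm

Each node stores one vector $u_i$ of the same size as $M$.

---

**Algorithm 1** Undamped Gossip Estimation

---

**Require:** the map $Y_i$ at node $i$

1. Every node sets $u_i=0$ and solves $M_i=u_i+Y_i(M_i)$.
2. **whenever** two nodes $i$ and $j$ meet **do**
3. $\quad$ they exchange $M_i$ and $M_j$;
4. $\quad u_i\leftarrow u_i+\frac12(M_j-M_i)$ and $u_j\leftarrow u_j+\frac12(M_i-M_j)$;
5. $\quad$ they solve $M_i=u_i+Y_i(M_i)$ and $M_j=u_j+Y_j(M_j)$.
6. At any time, the estimate of node $i$ is $x_i=x(M_i)$.

---

Line 5 requires no communication. It consists of successive substitutions followed by one strongly convex problem in $\mathbb R^r$, which we assume is solved exactly. In stacked form the algorithm reads

$$u^{k+1}=u^k-B_kM^k,\qquad M_i^k=u_i^k+Y_i(M_i^k), \tag{6}$$

so $\sum_iu_i^k$ is conserved. Our main result is the following.

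*Theorem 3:* Let Assumption 1 hold. For every $N$, every connected schedule and every initial state with $\sum_iu_i^0=0$, we have $M_i^k\to M^*$ for all $i$. If Assumption 2 also holds, then

$$\lim_{k\to\infty}x_i^k=\hat x\qquad\text{for all }i.$$

Taking for (3) gradient descent from the origin with step $1/\ell$ gives the following consequence.

*Corollary 4:* Let Assumption 1 hold, and let $f$ be $\kappa$-strongly convex with minimizer of norm at most $R$, where $R\ge\rho$. With $S=\lceil(\ell/\kappa)\log(2R/\rho)\rceil$, Algorithm 1 uses $(S+1)r+r(r+1)/2$ registers and converges to the minimizer under every connected schedule. The individual costs need not be convex.

## IV. THE SPEED OF CONVERGENCE

Suppose now that the pairs are drawn independently from a fixed distribution whose support is a connected graph. Put $L:=\mathbb EB_k$, and let $\gamma$ be the smallest nonzero eigenvalue of $L$. The standard bound for plain gossip from a zero-sum vector is $\mathbb E\|z^k\|^2\le(1-\gamma)^k\|z^0\|^2$ [2]. We also need

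$$\chi:=\max_{\{i,j\}}\tfrac12(\mathbf e_i-\mathbf e_j)^\top L^\dagger(\mathbf e_i-\mathbf e_j),\qquad\nu:=\chi\|L\|\ge1,$$

where the maximum is over the edges and $L^\dagger$ is the pseudoinverse. For uniformly chosen edges, $\nu$ is at most the maximum degree, because an edge has effective resistance at most one. On the complete graph $\nu=1$.

Our benchmark is plain gossip started from

$$z_i^0:=Y_i(M^*)-M^* .$$

Thus $z^k$ is the error the nodes would make if they were handed their final contributions $Y_i(M^*)$ and only had to average them.

*Theorem 5:* Let Assumption 1 hold, let $u^0=0$, and put $e_i^k:=M_i^k-M^*$. For all $k\ge0$ and $K\ge1$,

$$\mathbb E\|e^k\|^2\le C\Big(\frac{\|L\|}{\gamma}\Big)^{S+1}\big(1-(1-4\delta)\gamma\big)^k\|z^0\|^2, \tag{7}$$

$$\sum_{k<K}\mathbb E\|e^k\|^2\le C\nu^{S+2}\sum_{k<K}\mathbb E\|z^k\|^2 . \tag{8}$$

Under Assumption 2 the same bounds hold for the errors $x_i^k-\hat x$.

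The exponent in (7) is that of the standard averaging bound, up to the factor $1-4\delta$. It does not involve the condition number $\ell/\kappa$. Inequality (8) also covers times far shorter than $1/\gamma$. If plain gossip reduces the error quickly for the given placement of the data, then so does Algorithm 1.

## V. ESTIMATION AND CLASSIFICATION WITH SEVERAL CLASSES

Consider (1) with $n$ classes. The class means $\theta_1<\dots<\theta_n$, the positive proportions $p_1,\dots,p_n$ and the variance $\sigma^2$ of the independent noises are all unknown. In the notation of (1), $\theta=\theta_1$ and the offsets are $\theta_j-\theta_1$. We use the $r=2n$ natural parameters $x=(\tau,\alpha_1,\dots,\alpha_n,\beta_2,\dots,\beta_n)$, where

$$\tau=\sigma^{-2},\qquad\alpha_j=\tau\theta_j,\qquad\beta_j=\log(p_j/p_1)-\tau(\theta_j^2-\theta_1^2)/2 .$$

With $\beta_1=0$ and a smooth normalizing term $A$, the negative log-density of the mixture is

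$$\varphi(y,x)=\frac{\tau y^2}{2}-\log\sum_{j=1}^ne^{\alpha_jy+\beta_j}+A(x). \tag{9}$$

Let $X$ be a compact convex subset of $\{\tau>0,\ \alpha_1<\dots<\alpha_n\}$. We assume that the true parameter $x^\circ$ lies in a known compact subset $X_0$ of the interior of $X$. The ML estimate $\hat x^{ML}$ minimizes $\sum_i\varphi(y_i,x)$ over $X$. This is the mixture likelihood that EM addresses in [1], in which the labels are summed out.

*Theorem 6:* There is an instance of Algorithm 1 with $2n^2+5n$ registers, depending only on $X$ and $X_0$, with the following properties. The constants $C$ also depend only on $X$ and $X_0$.

(a) Let the labels be either independent with law $(p_j)$, or fixed and arbitrarily placed with frequencies $(p_j)$. With probability at least $1-C/N$, the data are such that $x_i^k\to\hat x^{ML}$ for all $i$ and all connected schedules.

(b) For independent labels and randomized gossip independent of the data, put $\Phi_k:=P_{k-1}\cdots P_0$. For every $K$,

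$$\sum_{k<K}\sum_i\mathbb E|x_i^k-x^\circ|^2\le C\nu^3\sum_{k<K}\mathbb E\|\Phi_k\|_F^2 .$$

Node $i$ classifies itself by maximizing $\alpha_jy_i+\beta_j$ at its current estimate. In case (a) its decision eventually equals the centralized one, unless the latter is a tie.

The quantity $\sigma^2\mathbb E\|\Phi_k\|_F^2$ is the total mean square error of plain gossip in (1) when there are no offsets. On graphs of bounded degree, the unknown classes therefore cost only a constant factor in cumulative error, at every horizon and every network size.

## VI. GENERALIZATION TO GLOBAL MINIMIZATION

When no procedure (3) is available, it can be replaced by a finite set of starting points. Let $\mathcal B$ be the closed unit ball of $\mathbb R^r$. Call an instance *$\kappa$-regular* if it satisfies Assumption 1 and $f$ attains its minimum over $\mathcal B$ at some interior point with Hessian at least $\kappa I$. Other local minima may have values arbitrarily close to the optimal one.

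Choose a $\rho/2$-net of $\mathcal B$ with at most $(5/\rho)^r$ points. For each net point, run a copy of Algorithm 1 with $S=0$ and $a^*$ equal to that point. Add to each copy a scalar block with local map $f_i(\Pi x(M))$, where $\Pi$ is the projection onto $\mathcal B$. Each node outputs $\Pi x(M_i)$ from the copy in which its added block is smallest.

To assess the memory used, consider a general algorithm for two nodes. Each node has a state in $\mathbb R^q$. Its cost and state determine its output and a message in $\mathbb R^q$. Its next state depends on its cost, its state and the message received. The pair of states is confined to an admissible set that does not depend on the costs. A *rest point* is an admissible pair that an exchange leaves unchanged. We call the algorithm *sound* if, on $\kappa$-regular instances,

1. the outputs at every rest point minimize $f$ over $\mathcal B$;
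2. a rest point exists and can be chosen so that its states and messages depend continuously on the costs, in the $C^2$ norm.

The first condition is necessary for success from every admissible initial state. The second excludes algorithms that never settle, or that pack several numbers into the digits of one.

*Theorem 7:* Fix $r$, $\ell$ and $\delta$.

(a) The algorithm above uses $O(\kappa^{-r})$ registers. For every $\kappa$-regular instance and every connected schedule, its outputs satisfy $f(x_i^k)\to\min_{\mathcal B}f$. For two nodes it is sound.

(b) Every sound algorithm has $q=\Omega(\kappa^{-r})$ as $\kappa\to0$.

## VII. LIMITS OF SINGLE-GRADIENT ALGORITHMS

Algorithm 1 consults the local costs more heavily than the usual methods do. We now show that some departure from those methods is necessary.

Take $r=1$ and a ring of $N$ nodes. In a *single-gradient algorithm*, node $i$ has a state $w_i\in\mathbb R^q$ and an estimate $x_i=\pi(w_i)$, and it sees its cost only through $f_i'(x_i)$. Put $\zeta_i:=(w_i,f_i'(x_i))$. We allow two kinds of update:

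- *Synchronous:* every node sets $w_i\leftarrow\Psi(\zeta_i,\zeta_{i-1},\zeta_{i+1})$, where $\Psi$ is symmetric in its last two arguments.
- *Gossip:* an edge $\{i,j\}$ is drawn uniformly and independently, and then $w_i\leftarrow\Psi(\zeta_i,\zeta_j)$ and $w_j\leftarrow\Psi(\zeta_j,\zeta_i)$.

The maps $\pi$ and $\Psi$ are $C^1$, vanish at the origin and do not depend on $N$. The dimension $q$ is arbitrary, and the initial state is zero. This class contains the synchronous form of (2) with $H_i(G(x))=x-f_i'(x)$, gradient tracking, EXTRA [19] and their momentum variants, all with fixed parameters.

Consider the costs $f_i(x)=\epsilon_ix^2/2-b_ix$, where $\epsilon_i=\pm1$ and $\sum_i\epsilon_i>0$. The minimizer is $\hat x=\sum_ib_i/\sum_i\epsilon_i$. We say that the algorithm *solves* the pattern $\epsilon$ if there are $C'$ and $\vartheta<1$, possibly depending on $N$ and $\epsilon$, such that

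$$\mathbb E\|x^k-\hat x\mathbf 1\|\le C'\vartheta^k\|b\|\qquad\text{for all }k\text{ and all small }b .$$

*Theorem 8:* Suppose that a single-gradient algorithm solves the pattern $(1,\dots,1)$ on every ring. Then there is an $n_0$, depending only on the algorithm, such that it solves no pattern containing $n_0$ consecutive entries equal to $-1$.

A bounded number of concave costs thus defeats the algorithm on an arbitrarily large ring. If the $\epsilon_i$ are independent with $0<\mathbb P(\epsilon_i=-1)<1/2$, such a run occurs with probability tending to one. For a related loss of stability with network size in higher-order consensus, see [20].

## VIII. CONCLUSIONS

For smooth costs and nondegenerate minimizers, a coarse centralized procedure can be turned into an exact gossip algorithm that uses no information about the network. This covers mixture ML estimation with several classes and unknown offsets.

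The price is a longer message, and the constants in Theorem 5 may grow exponentially with $S$. Our results do not cover nonsmooth costs, such as the joint likelihood of $\theta$ and the labels in [1]. They also do not cover one-way communication, or fixed points that are not minimizers. We do not know whether the number of registers in Corollary 4 can be made linear in $r$, or independent of $R$.

## APPENDIX

Throughout, $\eta:=(m_1,\dots,m_S,Q)$ denotes the first $S+1$ blocks of $M$.

*Proof of Lemma 2.* For $|h|\le\rho$, the Taylor remainder and its first two derivatives in $h$ are bounded by $\ell\rho^3/6$, $\ell\rho^2/2$ and $\ell\rho$. The product rule gives

$$\|\nabla_h^2R_i\|\le(1+4+4)\ell\rho=\delta\kappa/4. \tag{A.1}$$

Since $\|[Q]^{-1}\|\le2/\kappa$, the map $Y_i^v$ is a $\delta/2$-contraction in $v$.

By Assumption 1, $R_i$ and $\nabla_hR_i$ are $C$-Lipschitz in $a$. The map $Y_i^v$ is also $C$-Lipschitz in $Q$, uniformly in $v$, because its remainder term vanishes for every $Q$ when $|v|\ge\ell\rho$. Hence $Y_i$ is $C$-Lipschitz. These properties pass to averages. Solving block by block, with the contraction principle for the last block, proves the first claim.

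The first $S$ blocks of $M^*$ are those of (3), and $Q^*=\nabla^2f(a^*)$. Under Assumption 2 we have $(\kappa/2)I\preceq Q^*\preceq\ell I$, so $[Q^*]=Q^*$. With $h=(Q^*)^{-1}v$, the equation for the last block becomes

$$Q^*h+\nabla f(a^*)+\frac1N\sum_i\nabla_hR_i(a^*,h)=0 .$$

For $|h|\le\rho/2$ its left side equals $\nabla f(a^*+h)$. Its unique solution is therefore $h=\hat x-a^*$, and $x(M^*)=\hat x$. Finally, $|v^*|\le\ell\rho$ and

$$x(M)-\hat x=(a-a^*)+[Q]^{-1}(v-v^*)+([Q]^{-1}-[Q^*]^{-1})v^*,$$

which gives (5). ∎

We shall use a variational description of the last block. With $h=x-a$, put

$$g_i(x;\eta):=\nabla f_i(a)^\top h+\tfrac12h^\top[Q]h+R_i(a,h).$$

By (A.1), its Hessian in $x$ lies between $(1-\delta/2)[Q]$ and $(1+\delta/2)[Q]$. With $v=[Q]h$, the last block of $M=u+Y_i(M)$ says that $\nabla g_i(x;\eta)=u^v$. If $g_i^*$ is the convex conjugate in $x$, then

$$x(M)=\nabla g_i^*(u^v;\eta),\qquad(1-\delta)[Q]^{-1}\preceq\nabla^2g_i^*\preceq(1+\delta)[Q]^{-1}. \tag{A.2}$$

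The next lemma handles the blocks without feedback. Part (a) is known [14], and its proof uses a potential from [15].

*Lemma 9:* Fix $N$ and a schedule.

(a) Plain gossip satisfies $\sum_k\|B_kz^k\|\le C_N\|z^0\|$, with $C_N$ independent of the schedule. For a connected schedule it converges to the average.

Now let $M^k=u^k+Y^k$ and $u^{k+1}=u^k-B_kM^k$, where $\sum_iu_i^0=0$ and $Y^k$ is any input sequence.

(b) If $\sum_k\|Y^{k+1}-Y^k\|<\infty$, then $\sum_k\|B_kM^k\|$ and $\sum_k\|M^{k+1}-M^k\|$ are finite.

(c) If the schedule is connected and $Y^k\to Y^\infty$, then $M_i^k\to N^{-1}\sum_jY_j^\infty$.

*Proof.* It suffices to treat scalar values.

(a) Averaging $z_i$ and $z_j$ lowers $\sum_{s<t}|z_s-z_t|$ by at least $|z_i-z_j|$. Indeed, the term for $\{i,j\}$ disappears, and by convexity the sum of the two terms joining $i$ and $j$ to any third node does not increase. This proves the bound, and hence the convergence of $z^k$. The limit takes equal values across every recurring link.

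(b) We have $M^{k+1}=P_kM^k+Y^{k+1}-Y^k$. Apply (a) to $M^0$ and to each increment of the input, and add the resulting bounds.

(c) Put $d^k=Y^k-Y^\infty$ and $p^k=u^k+Y^\infty$. Then $p^{k+1}=P_kp^k-B_kd^k$, so for $K>k_0$

$$p^K=P_{K-1}\cdots P_{k_0}p^{k_0}-\sum_{k=k_0}^{K-1}P_{K-1}\cdots P_{k+1}B_kd^k .$$

The inner product of the sum with a unit vector $y$ is $\sum_k\langle B_kP_{k+1}\cdots P_{K-1}y,d^k\rangle$. By (a), applied to the reversed schedule, its absolute value is at most $C_N\sup_{k\ge k_0}\|d^k\|$. The first term tends to the constant vector given by the average of $Y^\infty$. Let $K\to\infty$ and then $k_0\to\infty$. ∎

*Proof of Theorem 3.* In this proof the constants may depend on the instance, the initial state and the schedule, but not on $k$.

The first block has a constant input. The input of each later block of $\eta$ is a Lipschitz function of the earlier blocks. By induction, Lemma 9 shows that $\eta_i^k\to\eta^*$ and that

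$$\varepsilon_k:=\|B_k\eta^k\|+\|\eta^{k+1}-\eta^k\|$$

is summable. From now on, $u$ denotes only the last block of the state. For $p=(p_1,\dots,p_N)\in(\mathbb R^r)^N$ define

$$E_p(k):=\sum_i\big(g_i^*(u_i^k;\eta_i^k)-p_i^\top u_i^k\big).$$

*Step 1: a descent inequality.* Let $\{i,j\}$ be the pair at time $k$. Put $t=t_k:=(v_i-v_j)/2$ and $A_i:=[Q_i]^{-1}$. The exchange replaces $u_i,u_j$ by $u_i-t,u_j+t$. Since $|v_i|,|v_j|\le C(1+\|u^k\|)$,

$$x_i-x_j=2A_it+(a_i-a_j)+(A_i-A_j)v_j=2A_it+O\big(\varepsilon_k(1+\|u^k\|)\big).$$

By (A.2), with $\eta$ held fixed, the change in $g_i^*+g_j^*$ is at most

$$-(x_i-x_j)^\top t+\frac{1+\delta}2t^\top(A_i+A_j)t\le-(1-\delta)t^\top A_it+C\varepsilon_k(1+\|u^k\|^2).$$

For $\eta,\eta'$ in a bounded set, $|g_i(x;\eta')-g_i(x;\eta)|\le C|\eta'-\eta|(1+|x|^2)$. The maximizers defining the conjugates have size $O(1+|u_i|)$. Updating $\eta$ therefore changes the sum of the conjugates by at most $C\varepsilon_k(1+\|u^k\|^2)$. If $p_i=p_j$, the linear part of $E_p$ does not change, and so

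$$E_p(k+1)\le E_p(k)-\frac{|t_k|^2}{2\ell}+C\varepsilon_k(1+\|u^k\|^2). \tag{A.3}$$

*Step 2: boundedness.* Inequality (A.3) holds at all times for $p=0$. Since $g_i(x;\eta_i^k)\le C(1+|x|^2)$, there are $c,C_0>0$ with $E_0(k)+C_0\ge c(1+\|u^k\|^2)$. Hence

$$E_0(k+1)+C_0\le(1+C\varepsilon_k)(E_0(k)+C_0)-\frac{|t_k|^2}{2\ell}.$$

It follows that $u^k$ is bounded and that $t_k\to0$.

*Step 3: limit points.* We adapt an argument used for unrestricted products of projections [16]. Let $u^{k_n}\to\bar u$ and put $p_i:=\nabla g_i^*(\bar u_i;\eta^*)$. Then $\bar u$ is the minimizer of the strongly convex function

$$\bar E(u):=\sum_i\big(g_i^*(u_i;\eta^*)-p_i^\top u_i\big),$$

and $E_p(k)-\bar E(u^k)\to0$.

Suppose that the $p_i$ are not all equal. Since the schedule is connected, there is a first time $k_n'\ge k_n$ at which the active pair has $p_i\ne p_j$. Inequality (A.3) applies at all times from $k_n$ to $k_n'-1$. Since $\varepsilon_k$ is summable, $\bar E(u^{k_n'})\le\bar E(\bar u)+o(1)$, and therefore $u^{k_n'}\to\bar u$. Along a subsequence on which the active pair is fixed,

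$$t_{k_n'}\to\tfrac12[Q^*](p_i-p_j)\ne0 .$$

This contradicts Step 2.

Thus all $v_i^{k_n}$ have a common limit $\bar v$, and $\bar v=\bar u_i+Y_i^v(\eta^*,\bar v)$. Averaging over $i$ and using the uniqueness in Lemma 2 gives $\bar v=v^*$. This holds for every limit point of the bounded sequence $u^k$, so $v_i^k\to v^*$. The last claim follows from (5). ∎

*Proof of Theorem 5.* Consider one block, and let $e,u,z$ denote the components in that block. Put $u_i^*:=M^*-Y_i(M^*)$ and $w:=u-u^*$. Then $w$ has zero sum and $w^0=z^0$. We claim that, for a suitable inner product on the block,

$$e_i=\mu_i+d_i,\qquad\mu_i=\nabla\phi_i(w_i). \tag{A.4}$$

Here $\phi_i(0)=0$, $\nabla\phi_i(0)=0$ and $(1-\delta)I\preceq\nabla^2\phi_i\preceq(1+\delta)I$. Moreover, $|d_i|$ is at most $C$ times the error of node $i$ in the earlier blocks.

For a block of $\eta$, take $\phi_i(w)=|w|^2/2$ and let $d_i$ be that block of $Y_i(M_i)-Y_i(M^*)$.

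For the last block, use the inner product $p^\top[Q^*]^{-1}p'$, which is equivalent to the Euclidean one up to a constant $C$. Take

$$\phi_i(w)=g_i^*(u_i^*+w;\eta^*)-g_i^*(u_i^*;\eta^*)-x(M^*)^\top w .$$

By (A.2), $\phi_i$ has the stated properties, and $\mu_i$ is the value that $v_i-v^*$ would take if $\eta_i$ were $\eta^*$. The contraction in Lemma 2 then gives $|d_i|\le C|\eta_i-\eta^*|$. This proves the claim.

Put $D:=\sum_i\phi_i(w_i)$, which is comparable to $\|w\|^2$. A superscript $+$ will denote the next time step. Since $w^+=w-B(\mu+d)$ and $B$ is an orthogonal projection,

$$\begin{aligned}
D^+&\le D-\langle\mu,B(\mu+d)\rangle+\tfrac{1+\delta}2\|B(\mu+d)\|^2\\
&\le D-\tfrac{1-2\delta}2\|B\mu\|^2+\|Bd\|^2 .
\end{aligned}$$

Writing $\mathbb E_k$ for expectation given the past, we obtain

$$\mathbb E_kD^+\le D-\tfrac{1-2\delta}2\langle\mu,L\mu\rangle+\|L\|\,\|d\|^2. \tag{A.5}$$

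*Proof of (7).* Let $\mu^\perp$ be $\mu$ minus its average. Strong convexity and $\sum_iw_i=0$ give

$$D\le\langle\mu^\perp,w\rangle-\frac{1-\delta}2\|w\|^2\le\frac{\|\mu^\perp\|^2}{2(1-\delta)}.$$

Since $\langle\mu,L\mu\rangle\ge\gamma\|\mu^\perp\|^2$, it follows that

$$\mathbb E_kD^+\le(1-(1-3\delta)\gamma)D+\|L\|\,\|d\|^2 .$$

Put $\vartheta=1-(1-4\delta)\gamma$. If $\mathbb E\|d^k\|^2\le A\vartheta^k$ for all $k$, induction on $k$ gives

$$\mathbb ED^k\le\Big(D^0+\frac{\|L\|A}{\delta\gamma}\Big)\vartheta^k .$$

In the first block $d=0$. Each of the other $S+1$ blocks therefore costs a factor $C\|L\|/\gamma$, which proves (7).

*Proof of (8).* Put $J:=\sum_{k<K}\mathbb E\|z^k\|^2$. Jensen's inequality gives $\mathbb E\|z^k\|^2\ge\|(I-L)^kz^0\|^2$. For $l\in[0,1]$ we have $\sum_{k<K}(1-l)^{2k}\ge K/(1+2Kl)$. Therefore

$$K\langle z^0,(I+KL)^{-1}z^0\rangle\le2J. \tag{A.6}$$

We show that

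$$\sum_{k<K}\mathbb E\|w^k\|^2\le C\nu\Big(J+\sum_{k<K}\mathbb E\|d^k\|^2\Big). \tag{A.7}$$

If $K\|L\|\le1$, then (A.6) gives $K\|z^0\|^2\le4J$. By (A.5), $\mathbb ED^k\le D^0+\|L\|\sum_{k'<K}\mathbb E\|d^{k'}\|^2$ for $k<K$. Summing over $k$ proves (A.7).

Now let $K\|L\|>1$. Put $b:=(I+KL)^{-1}z^0$, which has zero sum, and $W:=\langle w-b,L^\dagger(w-b)\rangle$. Diagonalizing $L$ and using (A.6), we get

$$W^0+K\|b\|^2=K\langle z^0,(I+KL)^{-1}z^0\rangle\le2J,\qquad\chi\|z^0\|^2\le4\nu J .$$

By the definition of $\chi$, $\langle Be,L^\dagger Be\rangle\le\chi\|Be\|^2$. Hence

$$\begin{aligned}
\mathbb E_kW^+&\le W-2\langle w-b,\mu+d\rangle+\chi\langle e,Le\rangle\\
&\le W-\|w\|^2+C\|b\|^2+C\nu\|d\|^2+2\chi\langle\mu,L\mu\rangle,
\end{aligned}$$

where we used $\langle w,\mu\rangle\ge(1-\delta)\|w\|^2$ and $\|\mu\|\le(1+\delta)\|w\|$. Adding $8\chi$ times (A.5) removes the last term. Summing over $k<K$ then proves (A.7).

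By (A.4), the bound (A.7) also holds with $e$ in place of $w$. Induction over the $S+2$ blocks proves (8). The statement about $x_i^k$ follows from (5). ∎

*Proof of Theorem 6.* We first construct the algorithm.

*The costs.* The second and third derivatives in $x$ of the logarithm in (9) are cumulants of a vector of size $O(1+|y|)$ under the posterior law of the class. On a compact convex neighborhood of $X$ the $\alpha_j$ are uniformly separated, so this law is within $Ce^{-c|y|}$ of a point mass. These derivatives are therefore bounded uniformly in $y$.

Subtract from $\varphi(y_i,\cdot)$ its first-order Taylor polynomial at a fixed point of $X$. Multiply the difference by a smooth cutoff that equals one near $X$ and is supported in that neighborhood, and add the polynomial back. The resulting $f_i$ equals $\varphi(y_i,\cdot)$ near $X$. It satisfies Assumption 1 with $\ell$ independent of the data.

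*The curvature.* Suppose that the score in a direction $(\dot\tau,\dot\alpha,\dot\beta)$ vanishes identically. Then

$$\sum_je^{\alpha_jy+\beta_j}\big(\dot\tau y^2/2-\dot\alpha_jy-\dot\beta_j+\dot A\big)\equiv0 .$$

The $\alpha_j$ are distinct, so each polynomial factor vanishes. Since $\dot\beta_1=0$, the direction is zero. Thus the Fisher information is positive definite. Let $2\kappa$ be its smallest eigenvalue over $X_0$, and take $\delta=1/8$.

*The centralized procedure.* The first $2n$ moments determine $x$ [17]. We recall the argument. Suppose that two mixtures share these moments and have variances $\sigma^2\le\sigma'^2$. Cancel a Gaussian of variance $\sigma^2$. The first mixing law then shares $2n$ moments with the second mixing law convolved with a Gaussian of variance $\sigma'^2-\sigma^2$. Integrating $\prod_j(t-\theta_j)^2$ shows that the latter measure is supported on $\{\theta_j\}$. Hence $\sigma'=\sigma$, and the weights agree by the Vandermonde determinant.

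The moment map therefore has a continuous inverse on the compact image of $X_0$. Polynomial approximation followed by a cutoff gives a Lipschitz map $G$ within $\rho/8$ of this inverse. Take $S=1$ and $H_{i,1}=(y_i,\dots,y_i^{2n})$. The number of registers is $2n+n(2n+1)+2n=2n^2+5n$.

(a) Under either model for the labels, the expectation of an empirical average equals its expectation under the mixture $x^\circ$. In particular, $\mathbb Ef$ is uniquely minimized over $X$ at $x^\circ$. By compactness, for each $t>0$ it exceeds its minimum by some $c(t)>0$ outside the $t$-ball around $x^\circ$, uniformly in $x^\circ\in X_0$.

Each $f_i$ is $C(1+y_i^2)$-Lipschitz on $X$. Apply Chebyshev's inequality to the average of these Lipschitz constants, to $f$ on a finite net of $X$, to $\nabla^2f(x^\circ)$ and to the empirical moments. For fixed $t$, with probability at least $1-C/N$,

$$|\hat x^{ML}-x^\circ|\le t,\qquad\nabla^2f(x^\circ)\succeq\tfrac32\kappa I,\qquad|a^*-x^\circ|\le\rho/4 .$$

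For $t$ small enough, $\hat x^{ML}$ is interior to $X$ and satisfies Assumption 2. Theorem 3 now applies.

(b) Let $M^\circ$ solve $M=\mathbb EY_i(M)$. Lemma 2, with expectation as the average, gives $|x(M)-x^\circ|\le C|M-M^\circ|$. The vectors $\psi_i:=Y_i(M^\circ)-M^\circ$ are independent and centered, with second moments bounded by $C$. Let $\bar\psi$ be their average. Since $M^\circ=-\bar\psi+N^{-1}\sum_iY_i(M^\circ)$, Lemma 2 gives $|M^*-M^\circ|\le C|\bar\psi|$.

Thus $\mathbb E|M^*-M^\circ|^2\le C/N$ and $z_i^0=\psi_i+O(|\bar\psi|)$. Since $\|\Phi_k\|\le1\le\|\Phi_k\|_F$,

$$\mathbb E\|z^k\|^2+N\,\mathbb E|M^*-M^\circ|^2\le C\,\mathbb E\|\Phi_k\|_F^2 .$$

Inequality (8) holds for every data set with the same constant. Taking its expectation over the data completes the proof. ∎

*Proof of Theorem 7.* (a) By the first part of Theorem 3, the estimates of each copy converge at all nodes to a common point. By Lemma 9(c), the added block converges to the value of $f$ at the projection of that point. Some net point is within $\rho/2$ of an interior global minimizer with Hessian at least $\kappa I$, and its copy converges to that minimizer. Hence, from some time on, only copies whose limiting value is $\min_{\mathcal B}f$ are selected.

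For two nodes, take $u_1+u_2=0$ as the admissible set. At a rest point $M_1=M_2$, so in every copy both equal $M^*$, together with the corresponding value of $f$. This rest point is unique and gives a global minimizer. By Lemma 2 it depends continuously on the costs.

(b) We combine a cut-and-paste argument with the Borsuk–Ulam theorem, used as in the theory of continuous widths [18]. The theorem states that a continuous map from a sphere in $\mathbb R^n$ to $\mathbb R^{n-1}$ takes the same value at some pair of antipodal points.

Fix a smooth $\psi:\mathbb R^r\to[-1,0]$ supported in $\mathcal B$, with unique minimum $\psi(0)=-1$ and with $\nabla^2\psi(0)\succeq I$. Let $c_1>0$ be small in terms of $\ell$ and $\psi$, and put $t=2\kappa/c_1$. For small $\kappa$, the ball $\mathcal B$ contains disjoint balls of radius $t$ with centers $x_0,\dots,x_n$, where $n=\Omega(\kappa^{-r})$. Define

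$$\psi_j(x):=c_1t^3\psi\Big(\frac{x-x_j}t\Big),\qquad f^h:=\tfrac12\psi_0+\sum_{j=1}^nh_j\psi_j\quad\text{for }\max_j|h_j|=1 .$$

These costs satisfy Assumption 1. The instance $(f^h,f^{-h})$ has average $\psi_0/2$, so it is $\kappa$-regular with unique minimizer $x_0$.

The states and messages at its chosen rest point define a continuous map from the sphere $\{\max_j|h_j|=1\}$ to $\mathbb R^{4q}$. If $4q<n$, some $h$ and $-h$ have the same image. Exchanging them if necessary, we may assume that $h_j=1$ for some $j$.

Give both nodes the cost $f^h$ and these same states. Node 1 has the cost, state and incoming message that it had in $(f^h,f^{-h})$. Node 2 has those that it had in $(f^{-h},f^h)$. This is therefore a rest point, with output $x_0$. But $(f^h,f^h)$ is $\kappa$-regular, with a minimum at $x_j$, and $f^h(x_j)<f^h(x_0)$. This contradicts soundness, so $4q\ge n$. ∎

*Proof of Theorem 8.* Let $\Delta$ be the Laplacian of the ring, and suppose that the algorithm solves $\epsilon$. Put $U:=\{i:\epsilon_i=-1\}$ and $D:=\operatorname{diag}(1-\epsilon_i)$. The vector of gradients is then $x-(Dx+b)$.

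For each fixed $k$, differentiate the expected trajectory with respect to $b$ at $b=0$. The derivative in the direction $b$, again denoted by $(w^k,x^k)$, satisfies

$$w^{k+1}=w^k+h\big[A(\Delta)w^k+E(\Delta)(Dx^k+b)\big],\qquad x_i^k=\pi_0w_i^k,\qquad w^0=0 .$$

Here $h=1$ for synchronous updates and $h=1/N$ for gossip. The matrix $A(l)$ and the vector $E(l)$ are affine in $l$. Neither they nor the row vector $\pi_0$ depend on $N$ or $\epsilon$. The bound in the definition of solving passes to the derivative, so $x^k\to\hat x\mathbf 1$ for this linear system as well.

For $s>0$ define the matrix $K(s)$ by

$$K(s)b:=hs\sum_{k\ge0}(1+hs)^{-k-1}x^k .$$

It is analytic on $(0,\infty)$, and $K(s)b\to\hat x\mathbf 1$ as $s\to0$. Let $T(s)$ be the same matrix for the pattern $(1,\dots,1)$. For large $s$ the recursion gives

$$T(s)=g(s,\Delta),\qquad g(s,l):=\pi_0(sI-A(l))^{-1}E(l),\qquad K=T(DK+I).$$

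By analytic continuation, $T(s)$ is symmetric and the last identity holds for all $s>0$. Taking $b=\mathbf 1$ shows that the rational function $g(s,0)$ tends to one as $s\to0$.

Restricting the identity to rows and columns in $U$ gives $(I-2T_U)K_U=T_U$. If $y^\top(I-2T_U)=0$, then $y^\top T_U=0$, and hence $y=0$. Thus the symmetric matrix $I-2T_U(s)$ is nonsingular for all $s>0$. It tends to $I$ as $s\to\infty$, so

$$I-2T_U(s)\succ0\qquad\text{for all }s>0. \tag{A.8}$$

Choose $s_0>0$, not an eigenvalue of $A(0)$, with $g(s_0,0)>1/2$. This choice depends only on the algorithm. Put

$$p(l):=\det(s_0I-A(l)),\qquad\Gamma(l):=p(l)^2\big(1-2g(s_0,l)\big).$$

The polynomial $p$ has degree at most $q$. The function $\Gamma$ is a polynomial that vanishes at the zeros of $p$, and $\Gamma(0)<0$.

Let $t$ be the indicator of a proper arc with $m$ nodes, and put $y:=p(\Delta)t$. Then $y$ is supported on an arc with at most $m+2q$ nodes. Since $t^\top\Delta t=2$ and the spectrum of $\Delta$ lies in $[0,4]$,

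$$y^\top(I-2T(s_0))y=t^\top\Gamma(\Delta)t\le m\,\Gamma(0)+2\max_{[0,4]}|\Gamma'| .$$

Fix $m$ so large that the right side is negative, and put $n_0:=m+2q$. If $U$ contains $n_0$ consecutive nodes, we can take $y$ supported in $U$, which contradicts (A.8). ∎
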